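# A Short Proof of Gradient Convergence for a Stochastic Approximation Algorithm That Computes Bid Prices under Overbooking

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short and self-contained proof of the main theorem of Kunnumkal and Topaloglu (2011) on computing bid prices over an airline network with overbooking. The theorem states that, with probability 1, the gradient of the total expected profit tends to zero along the iterates of their algorithm and every limit point of the iterates is stationary. As in the original, demands are independent and Poisson, the acceptance probability and its derivative are Lipschitz, and the step sizes may depend on the past and are square summable but not summable. We weaken the assumption that the penalty cost is bounded, requiring only that each additional reservation changes it by a bounded amount. One power series gives all of the required properties of the expected profit. One telescoping inequality then bounds the fourth power of the gradient norm by the tail of a convergent series. The proof uses no stochastic approximation theorem, no martingale convergence theorem and no crossing argument.

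---

Bid prices are among the most widely used controls in network revenue management. Each flight leg is assigned a price for one seat, and a request is accepted when its fare covers the prices of the seats that it would occupy; see Talluri and van Ryzin (1998). If the airline overbooks, then these prices must also account for the cost of turning passengers away at departure.

Kunnumkal and Topaloglu (2011) compute bid prices for this setting by randomizing the acceptance decisions and following stochastic gradients of the total expected profit. Their main theorem, Proposition 5, says that the gradient of the expected profit vanishes along the iterates, and that all limit points of the iterates are stationary, with probability 1 (w.p.1). Their proof has two parts. The first part uses three couplings of Poisson random variables, two for the one-sided derivatives of the expected profit and one for Lipschitz continuity. It comprises four lemmas and three propositions. The second part quotes Proposition 4.1 of Bertsekas and Tsitsiklis (1996), which contains the convergence argument itself.

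In this paper, we replace both parts by direct calculations. Our contributions are as follows. 1) We obtain the gradient formula and the Lipschitz property together, by writing the expected profit as a power series in the mean numbers of reservations that show up. These means stay in a compact box for all bid prices. 2) We prove the convergence statement from first principles. The step that usually takes the most work is to exclude oscillations of the gradient norm, and we reduce it to the inequality $a^2-b^2\le 2a(a-b)$. 3) We require the penalty cost to have bounded increments rather than bounded values, and we add no assumption to the original ones. In particular, we do not use the claim in the original proof that the realized profit is bounded, which fails when the penalty cost is bounded.

Section 1 discusses the earlier proofs and the sources of our ideas. Section 2 describes the model and compares our assumptions with the original ones. Section 3 computes the gradient, Section 4 proves the theorem and Section 5 concludes.

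## 1 Review of Related Literature

Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) use stochastic approximation to compute protection levels, and Topaloglu (2008) uses it to compute bid prices without overbooking. The model, algorithm and theorem that we study are due to Kunnumkal and Topaloglu (2011), whose coupling is similar to one in Karaesmen and van Ryzin (2004). Our references to their numbered results, and our comments on them, concern their manuscript dated February 2, 2010.

The derivative of a Poisson expectation with respect to the mean is the expected effect of adding one point. This formula is classical, and Last (2014) gives general versions. Deriving it by differentiating a series term by term is also standard; see, for example, Houdré and Privault (2021). We use the series because it also gives the Lipschitz property of the gradient with no further estimates.

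Convergence proofs for stochastic gradient methods usually have two steps. Let $\sigma_k$ be the step size and $u_k$ be the squared gradient norm at iteration $k$. The first step shows that $\sum_k\sigma_k u_k<\infty$, which gives $\liminf_k u_k=0$. The second step improves this to $\lim_k u_k=0$. Bertsekas and Tsitsiklis (1996, 2000) exclude oscillations by studying the intervals over which the gradient norm passes between two thresholds. Orabona (2020) gives a simpler argument of this kind, and Li and Milzarek (2022) give a general one. These proofs allow unbounded noise and use martingale convergence.

For bounded stochastic gradients, the shortest argument that we know, and the closest to ours, is the proof of Theorem 1 in Li and Orabona (2019), which is written for a particular adaptive step size rule. It carries out the first step by taking expectations in a telescoping sum. We do the same, adding a standard truncation to accommodate random step sizes. For the second step, it quotes the following lemma from Proposition 2 of Alber, Iusem and Solodov (1998) and Lemma A.5 of Mairal (2013). If two nonnegative sequences satisfy $\sum_k\sigma_k=\infty$, $\sum_k\sigma_k u_k<\infty$ and $|u_{k+1}-u_k|\le K\sigma_k$ for some constant $K$, then $u_k\to0$. The usual proof of this lemma assumes the contrary, constructs two interlaced sequences of crossing times and estimates the sum between them. We replace this construction by the single inequality (7) below.

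The idea behind (7), which is to telescope a power one higher than the power known to be summable, comes from continuous time. It appears in work on Barbălat's lemma; see Tao (1997) and the proof of Lemma 6 in Farkas and Wegner (2016). Bottou, Curtis and Nocedal (2018) also avoid crossings, by treating the squared gradient norm as a second potential function. However, they need a twice differentiable objective whose squared gradient norm has a Lipschitz gradient, and the present assumptions do not provide this. We have not seen (7) used for stochastic gradient methods, but we claim no priority for so elementary an inequality. Our contribution is the resulting proof.

## 2 Problem Formulation

We have a finite set $\mathcal L$ of flight legs and a finite set $\mathcal J$ of itineraries. Itinerary $j$ has fare $f_j\ge0$ and uses $a_{ij}\ge0$ seats on leg $i$. We write $a_j=\{a_{ij}:i\in\mathcal L\}$. The numbers of requests for the itineraries are independent Poisson random variables with means $\{\lambda_j:j\in\mathcal J\}$. Under bid prices $x\in\Re^{|\mathcal L|}$, a request for itinerary $j$ is accepted with probability $\theta(f_j-a_j\cdot x)$ and, if accepted, shows up with probability $q_j$, independently of the other requests. Therefore, the vector $s(x)=\{s_j(x):j\in\mathcal J\}$ of the numbers of reservations that show up has independent Poisson components with means

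$$\mu_j(x)=q_j\,\lambda_j\,\theta(f_j-a_j\cdot x).$$

If the reservations that show up are given by $s\in\mathbb Z_+^{|\mathcal J|}$, then the airline collects their fares and pays a penalty cost $p(s)\ge0$ for denied boardings. The total profit and the total expected profit are

$$V(s)=\sum_{j\in\mathcal J}f_j\,s_j-p(s),\qquad F(x)=\mathbb E\{V(s(x))\}.$$

We let $\epsilon_j$ be the unit vector corresponding to itinerary $j$ and $\|\cdot\|$ be the Euclidean norm. We make two assumptions.

**(A.1)** The function $\theta:\Re\to[0,1]$ is differentiable, and both $\theta$ and its derivative $\dot\theta$ are Lipschitz.

**(A.2)** The increments $p(s+\epsilon_j)-p(s)$ are bounded over all $s\in\mathbb Z_+^{|\mathcal J|}$ and $j\in\mathcal J$.

The remainder of this section compares these assumptions with the original ones. Kunnumkal and Topaloglu (2011) assume (A.1), along with some conditions that we do not need, such as the monotonicity of $\theta$. They also assume that there is a finite $\bar p$ with $p(s(x))\le\bar p$ w.p.1 for all $x$. Since $0\le p\le\bar p$ implies (A.2), our setting includes theirs. The qualifier w.p.1 is harmless, because we can set $p$ to zero at every vector that has probability zero under all $x$. This changes neither $F$ nor, w.p.1, the stochastic gradient (1) below. Indeed, if $s$ has positive probability under $x$ and $s+\epsilon_j$ does not, then the nonnegative function $\mu_j$ vanishes at $x$, so that $\nabla\mu_j(x)=0$.

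Their Lemma 1 asserts that $V(s(x))$ is bounded. However, $p\le\bar p$ gives $V(s(x))\ge\sum_j f_j\,s_j(x)-\bar p$, which is unbounded whenever $f_j\,\mu_j(x)>0$ for some $j$. The proof of that lemma combines $p\le\bar p$ with a lower bound on $p$ that grows linearly, and these two bounds are incompatible. Our proof shows that their theorem is nevertheless correct as stated.

Assumption (A.2) also covers the penalty cost in their computational experiments without truncating it at $\bar p$. Given leg capacities $c_i\ge0$ and denied boarding costs $\gamma_j\ge0$, this penalty cost is

$$p(s)=\min\Big\{\sum_{j\in\mathcal J}\gamma_j z_j\;:\;\sum_{j\in\mathcal J}a_{ij}[s_j-z_j]\le c_i\text{ for all }i\in\mathcal L,\ \ z\le s,\ \ z\in\mathbb Z_+^{|\mathcal J|}\Big\}.$$

If $z$ is feasible for $s$, then $z+\epsilon_j$ is feasible for $s+\epsilon_j$. If $z$ is feasible for $s+\epsilon_j$, then $z-\min\{z_j,1\}\,\epsilon_j$ is feasible for $s$. Therefore, $0\le p(s+\epsilon_j)-p(s)\le\gamma_j$.

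## 3 Stochastic Gradient of the Total Expected Profit

Since $\nabla\mu_j(x)=-q_j\,\lambda_j\,\dot\theta(f_j-a_j\cdot x)\,a_j$, the step direction in equation (3) of Kunnumkal and Topaloglu (2011) can be written as

$$\Psi(x,s)=\sum_{j\in\mathcal J}\,[V(s+\epsilon_j)-V(s)]\,\nabla\mu_j(x).\tag{1}$$

The next proposition contains everything that we need to know about the model.

**Proposition 1** *Assume that* (A.1) *and* (A.2) *hold. Then $F$ is differentiable and $\nabla F(x)=\mathbb E\{\Psi(x,s(x))\}$. Furthermore, there is a finite $B$ such that, for all $x$, $y$ and $s$,*

$$|F(x)|\le B,\qquad\|\Psi(x,s)\|\le B,\qquad\|\nabla F(x)\|\le B,\qquad\|\nabla F(x)-\nabla F(y)\|\le B\,\|x-y\|.$$

**Proof** For $m\in\Re^{|\mathcal J|}$, we write $m^s=\prod_j m_j^{s_j}$ and $s!=\prod_j s_j!$, with $0^0=1$. Letting $\mu(x)=\{\mu_j(x):j\in\mathcal J\}$, we have $F(x)=G(\mu(x))$, where

$$G(m)=e^{-\sum_l m_l}\sum_{s\in\mathbb Z_+^{|\mathcal J|}}V(s)\,\frac{m^s}{s!}.\tag{2}$$

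By (A.2), $V$ has bounded increments, so $|V(s)|\le C\,[1+\sum_j s_j]\le C\,2^{\sum_j s_j}$ for some finite $C$. Thus, the power series in (2) converges absolutely for every $m$. It follows that $G$ is infinitely differentiable and that we can differentiate the series term by term. Since the derivative of $m^{s+\epsilon_j}/(s+\epsilon_j)!$ with respect to $m_j$ is $m^s/s!$, the product rule gives

$$\partial_jG(m)=e^{-\sum_l m_l}\sum_{s\in\mathbb Z_+^{|\mathcal J|}}[V(s+\epsilon_j)-V(s)]\,\frac{m^s}{s!}.$$

At $m=\mu(x)$, the right side is $\mathbb E\{V(s(x)+\epsilon_j)-V(s(x))\}$. The chain rule now yields

$$\nabla F(x)=\sum_{j\in\mathcal J}\partial_jG(\mu(x))\,\nabla\mu_j(x)=\mathbb E\{\Psi(x,s(x))\}.\tag{3}$$

By (A.1), $\mu_j$ and $\nabla\mu_j$ are bounded and Lipschitz. The vector $\mu(x)$ lies in the compact box $\prod_j[0,q_j\lambda_j]$, on which the smooth functions $G$ and $\partial_jG$ are bounded and Lipschitz. Therefore, $F$ is bounded. Also, (3) writes $\nabla F$ as a finite sum of products of bounded Lipschitz functions, so $\nabla F$ is bounded and Lipschitz. Finally, $\Psi$ is bounded because both factors in each term of (1) are bounded. $\square$

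## 4 Stochastic Approximation Algorithm

The algorithm of Kunnumkal and Topaloglu (2011) is as follows.

**Algorithm 1**

**Step 1.** Choose any initial bid prices $x^1$ and set $k=1$.

**Step 2.** Sample the vector $s^k$ of reservations that show up under $x^k$ and set $d^k=\Psi(x^k,s^k)$.

**Step 3.** For a step size $\sigma_k$, set $x^{k+1}=x^k+\sigma_k\,d^k$. Replace $k$ by $k+1$ and return to Step 2.

We use $\mathcal F^k$ to denote the sigma algebra generated by $x^1,s^1,\ldots,s^{k-1}$. Step 2 means that, conditional on $\mathcal F^k$, the components of $s^k$ are independent Poisson random variables with means $\{\mu_j(x^k):j\in\mathcal J\}$. The next proposition is the main theorem.

**Proposition 2** *Assume that* (A.1) *and* (A.2) *hold, that $\sigma_k$ is nonnegative and $\mathcal F^k$-measurable for every $k$, and that $\sum_{k=1}^\infty\sigma_k=\infty$ and $\sum_{k=1}^\infty\sigma_k^2<\infty$ w.p.1. Then, w.p.1, the iterates of Algorithm 1 satisfy $\lim_{k\to\infty}\nabla F(x^k)=0$ and every limit point of $\{x^k\}_k$ is a stationary point of $F$.*

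**Proof** We let $B$ be as in Proposition 1 and set $g^k=\nabla F(x^k)$ and $u_k=\|g^k\|^2$. The vectors $x^k$ and $g^k$ are $\mathcal F^k$-measurable, and Proposition 1 gives

$$\mathbb E\{d^k\,|\,\mathcal F^k\}=g^k,\qquad\|x^{k+1}-x^k\|\le B\,\sigma_k,\qquad\|g^{k+1}-g^k\|\le B^2\sigma_k.\tag{4}$$

In the first step, we show that $\sum_k\sigma_k u_k$ is finite. By the mean value theorem, $F(x^{k+1})-F(x^k)=\sigma_k\,\nabla F(y)\cdot d^k$ for some $y$ on the segment between $x^k$ and $x^{k+1}$. Since $\|\nabla F(y)-g^k\|\le B^2\sigma_k$ and $\|d^k\|\le B$, we obtain

$$\sigma_k\,g^k\cdot d^k\le F(x^{k+1})-F(x^k)+B^3\sigma_k^2.\tag{5}$$

We fix a positive integer $M$ and let $I_k$ be the indicator of the event $\{\sigma_1^2+\dots+\sigma_k^2\le M\}$, which belongs to $\mathcal F^k$. The indices $k\le n$ with $I_k=1$ form an initial segment of $\{1,\ldots,n\}$. When we add (5) over these indices, the values of $F$ telescope, so that

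$$\sum_{k=1}^n I_k\,\sigma_k\,g^k\cdot d^k\le 2B+B^3M.$$

Each term on the left side is bounded because $I_k\sigma_k\le\sqrt M$, and by (4), its conditional expectation given $\mathcal F^k$ is $I_k\sigma_k u_k\ge0$. Taking expectations and letting $n\to\infty$, monotone convergence gives $\mathbb E\{\sum_{k=1}^\infty I_k\sigma_k u_k\}\le2B+B^3M$. Thus, w.p.1, this series is finite for all positive integers $M$ simultaneously. On a sample path with $\sum_k\sigma_k^2<\infty$, a large enough $M$ makes $I_k=1$ for all $k$. Therefore,

$$\sum_{k=1}^\infty\sigma_k\,u_k<\infty\quad\text{w.p.1.}\tag{6}$$

In the second step, we bound $u_k^2$ by a tail of this series. We fix a sample path on which (6) holds and $\sum_k\sigma_k=\infty$, so that $\liminf_n u_n=0$. By (4) and the bound on $\nabla F$, we have $u_k-u_{k+1}=(g^k+g^{k+1})\cdot(g^k-g^{k+1})\le2B^3\sigma_k$. Since $a^2-b^2\le2a(a-b)$ for all real $a$ and $b$, it follows that

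$$u_k^2-u_{k+1}^2\le2\,u_k\,[u_k-u_{k+1}]\le4B^3\sigma_k\,u_k.\tag{7}$$

We add (7) over the indices $k,\ldots,n-1$ and let $n\to\infty$ along a subsequence on which $u_n\to0$. This gives

$$\|\nabla F(x^k)\|^4=u_k^2\le4B^3\sum_{l=k}^\infty\sigma_l\,u_l.\tag{8}$$

By (6), the right side tends to zero as $k\to\infty$, so $\nabla F(x^k)\to0$. Since $\nabla F$ is continuous, it vanishes at every limit point of $\{x^k\}_k$. $\square$

We note that the indicators $I_k$ are needed only for random step sizes. We also note that the second step, with $K$ in place of $2B^3$, proves the whole lemma of Alber, Iusem and Solodov (1998) in the form stated in Section 1.

Like the original theorem, Proposition 2 does not assert that the bid prices have a limit point, and the assumptions do not imply that they do. For example, consider one leg and one itinerary with positive parameters, $p=0$ and $\dot\theta>0$. The derivative of $F$ is then negative everywhere, so that there is no stationary point.

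## 5 Conclusions

In this paper, we proved the main theorem of Kunnumkal and Topaloglu (2011) for the same algorithm and the same class of random step sizes, allowing any penalty cost with bounded increments. The power series (2) takes the place of the three Poisson couplings and the separate Lipschitz estimates. The telescoping inequalities (5) and (7) take the place of the quoted stochastic approximation theorem. Apart from calculus and conditional expectations, the only tool that we use is monotone convergence.

The proof of Proposition 2 uses the airline model only through the conclusions of Proposition 1. It therefore applies without change to any bounded objective function with a Lipschitz gradient for which bounded and unbiased stochastic gradients are available.
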